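# Dense Orthogonal Control in Delta Memory: Polynomial Rank Budgets from Pairwise Commutators

Claude

*Autonomous unpublished manuscript*

## Abstract

Semidirect Fourier Delta Attention (SFDA) has an exact chunk kernel because each transition is a diagonal matrix plus a low-rank correction. Dense orthogonal controls appear to lack this form, but the form depends on the state coordinates. We ask how small the correction can be made by one change of basis shared by all tokens, and call the minimum the *rank budget*. For $m$ unitary controls of width $d$ whose pairwise commutators have maximal rank $r$, we prove that the budget $\mathsf C$ satisfies
$$
r/4\;\le\;\mathsf C\;\le\;c_m\,r^{1/m}d^{1-1/m}.
$$
For two tokens the worst-case budget is $\Theta(\sqrt{rd})$. The upper bound is then achieved with pure phases, and the lower bound holds for simulators of any width. These results give a polynomial rate, optimal for pairs, in the Elek–Grabowski theorem on almost commuting matrices in the rank metric. The proof combines a multiscale covering of the state space with a localization theorem for polynomial ideals that loses only a constant factor in degree. The optimal exponent for three or more tokens remains open.

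## 1 Introduction

Linear recurrent layers trade mixing against speed. Dense orthogonal transitions can represent any finite group, but they are expensive to compose. Diagonal transitions are cheap, but they commute. Delta-rule layers lie in between. In SFDA (Zhang, 2026), which extends Kimi Delta Attention (Kimi Team, 2025), the memory evolves by
$$
S_t=(I-\beta_tk_tk_t^*)\Lambda_tS_{t-1}+\beta_tk_tv_t^*
$$
with a complex diagonal gate $\Lambda_t$. Its chunk-WY kernel applies to any product of steps $\Lambda-uw^*$, and a product of $C$ such steps is diagonal up to rank $C$.

Zhang rejects the variant in which $\Lambda_t$ is a dense orthogonal matrix $U_{\sigma_t}$ selected by the token $\sigma_t$, because it loses this structure. Yet a dense control may only be written in the wrong basis. Commuting controls become pure phases after one change of coordinates. Conversely, controls that are diagonal up to rank $C$ have commutators of rank at most $4C$. This suggests a question:

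> If every two tokens of a dense orthogonal control commute up to rank $r$, how many SFDA steps per token does the control need in the best state coordinates?

The difficulty is that the hypothesis concerns words of length two, while the conclusion constrains words of every length. A local defect can accumulate. We give a pair whose commutator has rank two and which needs $\sqrt d/3$ steps. Our main results limit this accumulation.

**Contributions.**

1. For any number $m$ of tokens, the budget is at most $c_mr^{1/m}d^{1-1/m}$ (Theorem 5.2). Previously it was known to be $o(d)$ when $r=o(d)$, with no polynomial rate (Elek and Grabowski, 2021).
2. For two tokens, pure phases and rank $1600\sqrt{rd}$ suffice (Theorem 5.4). Some signed permutations need rank $\sqrt{rd}/16$, at any width (Theorem 5.5).
3. For every $m$, pure phases achieve budget $o(d)$ exactly when $r=o(d)$ (Theorem 5.6). A polynomial rate here would imply polynomial degree bounds for Hilbert's seventeenth problem in $m-1$ variables (Proposition 5.7).
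4. We prove a covering theorem (Theorem 4.4) and a localization theorem with linear degree bounds (Theorem 5.1). The second is proved over finite fields and transferred to $\mathbb C$.

## 2 Background

### 2.1 Kernel-compatible transitions

A *primitive step* is a map $S\mapsto(\Lambda-uw^*)S+B$ with $\Lambda$ diagonal. This is the kernel-compatible generalized family of Zhang (2026), in which $u$ and $w$ need not be tied. The chunk-WY recursion is valid for every diagonal $\Lambda$. The default SFDA gates have entries in the closed unit disc, and we call a gate a *pure phase* if its entries lie on the unit circle $\mathbb T$.

### 2.2 Results used without proof

Let $P_j$ denote the polynomials of degree at most $j$ in $x_1,\dots,x_m$. Coefficients are complex unless stated otherwise.

**(T1) Macaulay's bound.** For an ideal $\mathfrak a$, the function $H(j)=\dim P_j/(\mathfrak a\cap P_j)$ satisfies $H(j)\le(1+m/j)H(j-1)$ for $j\ge1$ (Elek and Grabowski, 2021, Corollary 13).

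**(T2) Hilbert's theorem.** Let $f\ge0$ be a real polynomial of degree $e\ge2$ in two variables. There is a nonzero real polynomial $h$ such that $hf$ is a sum of squares of real polynomials of degree less than $e$. For $e=2$ this is elementary. For $e\ge4$ the polynomials can have degree at most $e-2$ (Hilbert, 1888, 1893; see Reznick, 2000).

**(T3) Effective real Nullstellensatz.** There is a function $N(m,R)$ with the following property. Let $f,f_1,\dots,f_s\in P_R$ be real, and let $f$ vanish at all common real zeros of the $f_j$. Then $f^{2e}+\sum g_j^2=\sum h_jf_j$ for some $e\ge1$ and real $g_j,h_j$, with every term of degree at most $N(m,R)$ (Lombardi, Perrucci and Roy, 2020).

**(T4) Lefschetz principle.** A first-order sentence in the language of rings that holds in $\overline{\mathbb F}_p$ for every prime $p$ holds in $\mathbb C$ (Marker, 2002, §2.2).

## 3 The Rank Budget of a Control

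**Definition 3.1 (Rank budget).** Let $A=(A_1,\dots,A_m)$ be a tuple of $d\times d$ matrices, with $m\ge2$. Put $r(A)=\max_{\sigma,\tau}\operatorname{rank}[A_\sigma,A_\tau]$. For $\Omega\subseteq\mathbb C$, let $\mathsf C_\Omega(A)$ be the least $C$ for which there are an invertible $F$ and diagonal matrices $\Lambda_\sigma$ with entries in $\Omega$ such that
$$
\operatorname{rank}(F^{-1}A_\sigma F-\Lambda_\sigma)\le C\qquad\text{for all }\sigma .
$$
A *control* is a tuple $U$ of unitary matrices. Its *budget* is $\mathsf C(U)=\mathsf C_{\mathbb C\setminus\{0\}}(U)$, and its *phase budget* is $\mathsf C_{\rm ph}(U)=\mathsf C_{\mathbb T}(U)\ge\mathsf C(U)$.

**Proposition 3.2 (The budget counts steps).** *After one change of state coordinates, the layer*
$$
S_t=(I-\beta_tk_tk_t^*)U_{\sigma_t}S_{t-1}+\beta_tk_tv_t^*
$$
*is computed exactly by at most $\mathsf C(U)+1$ primitive steps per token. With pure-phase gates, $\mathsf C_{\rm ph}(U)+1$ steps suffice.*

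*Proof.* Let $F$ and $\Lambda_\sigma$ attain budget $C$. The invertible matrix $M=F^{-1}U_\sigma F\Lambda_\sigma^{-1}$ has a fixed space $W$ of codimension at most $C$. If $x\notin W$, then $Mx\notin W$. We can therefore choose $w\perp W$ with $w^*x=1$ and $w^*Mx\ne0$.

The matrix $G=I+(Mx-x)w^*$ is invertible and agrees with $M$ on $W+\mathbb Cx$. Thus $G^{-1}M$ has a larger fixed space. By induction, $M$ is a product of at most $C$ matrices $I-uw^*$. In the coordinates $F^{-1}S$, the delta update is one more such step, with a write. The first step absorbs $\Lambda_\sigma$. ∎

A tuple $A$ of any width *simulates* $U$ if there are $A$-invariant subspaces $V_1\subseteq V_2$ such that the tuple induced on $V_2/V_1$ is similar to $U$. For a word $x$, write $U_x$ for the corresponding product.

**Proposition 3.3 (Commutators of chunks).** *Suppose that $A$ simulates $U$ and that each $A_\sigma$ is diagonal up to rank $C$. For words $x,y$,*
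$$
\operatorname{rank}[U_x,U_y]\le2C(|x|+|y|).
$$
*In particular, $\mathsf C(U)\ge r(U)/4$.*

*Proof.* Telescoping shows that $A_xA_y$ and $A_yA_x$ are each within rank $C(|x|+|y|)$ of the same diagonal matrix. Passing to $V_2/V_1$ does not increase rank. ∎

For upper bounds we pass to Hermitian matrices. Multiplying a control by a unit scalar changes none of the quantities above, so we may assume that no $U_\sigma$ has eigenvalue $1$. The Cayley transform
$$
U_\sigma=I-2i(X_\sigma+iI)^{-1}
$$
is a bijection between such controls and Hermitian tuples $X$.

**Lemma 3.4 (Hermitian form).** *We have*
$$
r(X)=r(U),\qquad \mathsf C(U)\le3\,\mathsf C_{\mathbb C}(X),\qquad \mathsf C_{\rm ph}(U)\le\mathsf C_{\mathbb R}(X)\le2\,\mathsf C_{\rm ph}(U).
$$

*Proof.* The identities $[A^{-1},B]=-A^{-1}[A,B]A^{-1}$ and $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$ show that the transform preserves ranks of commutators and of differences, wherever it is defined. It maps $\mathbb R$ onto $\mathbb T\setminus\{1\}$, and $\mathbb C\setminus\{\pm i\}$ into $\mathbb C\setminus\{0\}$.

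Since $X_\sigma\pm iI$ are invertible, a diagonal matrix within rank $C$ of $F^{-1}X_\sigma F$ has at most $2C$ entries equal to $\pm i$. Change these to $0$ before transforming. In the other direction, at most $C$ diagonal entries equal $1$, and we change these to $-1$. ∎

## 4 Main Covering Theorem

Fix a Hermitian tuple $X$ on $\mathbb C^d$ with $r(X)=r$. Away from the commutators, words in $X$ act like commuting polynomials. We cover the state space by pieces on which this action has an interpolation basis. Each piece contributes only its boundary to the budget.

### 4.1 Flat vectors

For a vector or subspace $W$, let $B_j(W)$ be the span of all $X_xW$ with $|x|\le j$. Since the $X_\sigma$ are Hermitian,
$$
W\perp B_{j+l}(W')\quad\Longrightarrow\quad B_j(W)\perp B_l(W'). \tag{1}
$$
Let $D$ be the sum of the ranges of the commutators $[X_\sigma,X_\tau]$, and put $D_j=B_j(D)$. Call $v$ *$L$-flat* if $v\perp D_L$.

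**Lemma 4.1 (Local commutativity).**

1. $\dim D_j\le\binom m2\binom{j+m}{m}r$.
2. *If $v$ is $L$-flat, then $X_xv$ is independent of the order of the letters of $x$ for $|x|\le L$. Hence $fv$ is defined for $f\in P_L$. For $q\in P_j$ with $j\le L$, the vector $qv$ is $(L-j)$-flat, and $f(qv)=(fq)v$ for $f\in P_{L-j}$.*
3. *Let $v$ be $L$-flat, and let $f$ and the real polynomials $g_j$ have degree at most $L/2$. If $fv=0$, then $\bar fv=0$, where the bar conjugates coefficients. If $(\sum g_j^2)v=0$, then every $g_jv=0$.*

*Proof.* Swapping adjacent letters in a word of length $j$ changes its matrix by one with range in $D_{j-2}$. By induction, sorted words applied to $D$ span $D_j$. This proves part 1.

If $v$ is $L$-flat, then $B_L(v)\perp D$ by (1). Commutators are skew-Hermitian, so they vanish on $D^\perp$. Together with (1), this proves part 2.

Part 3 follows from $\|fv\|^2=\langle v,(\bar ff)v\rangle$. ∎

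### 4.2 Cells

Let $\Omega$ be $\mathbb R$ or $\mathbb C$.

**Definition 4.2 (Cell).** Let $1\le n<R$. A nonzero $R$-flat vector $w$ is an *$(n,R)$-cell over $\Omega$* if there is a nonempty set $Y\subseteq\Omega^m$ such that:

- (a) every $f\in P_R$ that vanishes on $Y$ satisfies $fw=0$;
- (b) every $f\in P_n$ with $fw=0$ vanishes on $Y$.

A vector $\phi$ is an *eigenvector modulo $E$* if, for some $z\in\Omega^m$, we have $(X_\sigma-z_\sigma I)\phi\in E$ for all $\sigma$.

**Lemma 4.3 (A cell costs its boundary).** *For an $(n,R)$-cell $w$, there is a subspace $E_w$ such that eigenvectors modulo $E_w$ span $B_{R-1}(w)$ and*
$$
\dim E_w\le m\,(R/n)^{m-1}\,\frac{\dim B_n(w)}{n}.
$$

*Proof.* Let $H(j)$ be the dimension of the space of restrictions $P_j|_Y$. Choose $Y'\subseteq Y$ of size $H(R-1)$ such that $P_{R-1}|_Y\to\mathbb C^{Y'}$ is bijective. For $z\in Y'$, let $\ell_z\in P_{R-1}$ equal $1$ at $z$ and $0$ on the rest of $Y'$.

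By (a), $fw$ depends only on $f|_Y$ for $f\in P_R$. The vectors $\ell_zw$ therefore span $B_{R-1}(w)$, and
$$
E_w=\{fw: f\in P_R,\ f|_{Y'}=0\}
$$
has dimension at most $H(R)-H(R-1)$. Since $(x_\sigma-z_\sigma)\ell_z$ vanishes on $Y'$, each $\ell_zw$ is an eigenvector modulo $E_w$.

By (T1) and the inequality $1+m/j\le(1+1/j)^m$,
$$
H(R)-H(R-1)\le\frac mR\,H(R-1)\le\frac mR\Big(\frac Rn\Big)^mH(n).
$$
Finally, (b) gives $H(n)\le\dim B_n(w)$. ∎

### 4.3 Covering at all scales

**Theorem 4.4 (Multiscale covering).** *Let $K\ge0$ be an integer and let $L:\mathbb N\to\mathbb N$. Suppose that, for every $n\ge1$ and every nonzero $L(n)$-flat vector $v$, the space $B_{Kn}(v)$ contains an $(n,2(K+2)n)$-cell over $\Omega$. Then*
$$
\mathsf C_\Omega(X)\le\dim D_{L(1)}+a\sum_{n=1,2,4,\dots}\frac{\dim D_{L(2n)}}{n},
\qquad a=m(2K+4)^{m-1}.
$$

*Proof.* Fix a power of two $n_0$. We select cells in stages $n=n_0,n_0/2,\dots,1$, and write $n(w)$ for the stage at which $w$ is selected. Define
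$$
\rho(w,n)=(K+2)\bigl(2n(w)-n\bigr),\qquad
\mathcal S_n=\sum_{w:\,n(w)\ge n}B_{\rho(w,n)}(w),\qquad \mathcal S_{2n_0}=0 .
$$
Thus the ball around an old cell grows slightly at each later stage.

At stage $n$, as long as some nonzero $L(n)$-flat vector $v$ is orthogonal to the current $\mathcal S_n$, select an $(n,2(K+2)n)$-cell $w\in B_{Kn}(v)$. Then $B_n(w)\subseteq B_{(K+1)n}(v)$. By (1),
$$
B_n(w)\perp B_{\rho(w',n)-(K+1)n}(w')
$$
for every previously selected $w'$. If $n(w')=n$, the radius on the right is $n$. If $n(w')\ge2n$, it is at least $\rho(w',2n)$. Hence the spaces $B_n(w)$ selected at stage $n$ are mutually orthogonal and lie in $\mathcal S_{2n}^\perp$. In particular, the stage terminates.

At termination, $\mathcal S_n^\perp\cap D_{L(n)}^\perp=0$, so $\dim\mathcal S_n^\perp\le\dim D_{L(n)}$. It follows that
$$
\sum_{w:\,n(w)=n}\dim B_n(w)\le\dim D_{L(2n)}\qquad(n<n_0).
$$
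For $n=n_0$ this sum is at most $d$. By Lemma 4.3, the space $E=\sum_wE_w$ satisfies
$$
\dim E\le\frac{ad}{n_0}+a\sum_{n<n_0}\frac{\dim D_{L(2n)}}{n}.
$$

Since $\rho(w,1)\le2(K+2)n(w)-1$, the span of the eigenvectors modulo $E$ contains $\mathcal S_1$. Choose a basis of this span consisting of such eigenvectors. Complete it to a basis of $\mathbb C^d$ with at most $\dim D_{L(1)}$ further vectors.

Let $Z_\sigma$ be diagonal in this basis, with entry $z_\sigma$ on each chosen eigenvector and $0$ on the remaining vectors. Then $X_\sigma-Z_\sigma$ maps the chosen eigenvectors into $E$, so its rank is at most $\dim E+\dim D_{L(1)}$. Let $n_0\to\infty$. ∎

We will evaluate the sum with the following estimate. For $m\ge2$ and $b>0$, splitting at $n=(d/b)^{1/m}$ gives two geometric series, and
$$
\sum_{n=1,2,4,\dots}\frac{\min(d,bn^m)}{n}\le4\,b^{1/m}d^{1-1/m}. \tag{2}
$$

## 5 Rank Budgets of Orthogonal Controls

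It remains to find cells. The growth of the required flatness $L(n)$ determines the rate.

### 5.1 Any number of tokens

A *truncated ideal* is a subspace $J\subseteq P_L$ with $1\notin J$ and $x_\sigma(J\cap P_{L-1})\subseteq J$ for all $\sigma$.

**Theorem 5.1 (Localization in linear degree).** *Let $K=2m+3$, $n\ge1$, $R\ge2n$ and $L=Kn+R$. For every truncated ideal $J\subseteq P_L$ there are $q\in P_{Kn}\setminus J$ and a nonempty set $Y\subseteq\mathbb C^m$, with $|Y|\le\dim P_R$, such that:*

- *(a) every $f\in P_R$ that vanishes on $Y$ satisfies $fq\in J$;*
- *(b) every $f\in P_n$ with $fq\in J$ vanishes on $Y$.*

The full proof is in Appendix A. The statement is a low-degree form of the existence of an associated prime. The usual argument multiplies by polynomials of uncontrolled degree. In characteristic $p$ we run that argument on a high Frobenius power of the ideal and then take a Frobenius root, which divides the uncontrolled degrees by an arbitrarily large number.

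**Theorem 5.2 (Polynomial budget).** *There are constants $c_m=m^{O(m)}$ such that every control with $m$ tokens, width $d$ and $r(U)=r$ satisfies*
$$
r/4\le\mathsf C(U)\le c_m\,r^{1/m}d^{1-1/m}.
$$
*The upper bound also holds for $\mathsf C_{\mathbb C}(X)$ when $X$ is a Hermitian tuple.*

*Proof.* The lower bound is Proposition 3.3. For the upper bound, take $K=2m+3$, $R=2(K+2)n$ and $L(n)=Kn+R$.

If $v\ne0$ is $L(n)$-flat, then $J=\{f\in P_{L(n)}:fv=0\}$ is a truncated ideal. With $q$ from Theorem 5.1, the vector $qv\in B_{Kn}(v)$ is an $(n,R)$-cell over $\mathbb C$. Thus Theorem 4.4 applies.

Lemma 4.1 gives $\dim D_{L(2n)}\le\min(d,\,m^{O(m)}rn^m)$ and $\dim D_{L(1)}\le m^{O(m)}r$. Now use (2), the inequality $r\le r^{1/m}d^{1-1/m}$, and Lemma 3.4. ∎

### 5.2 The square-root law for two tokens

In two variables we can find cells on real points, which correspond to pure phases.

**Lemma 5.3 (Real cells in the plane).** *Let $m=2$. If $v\ne0$ is $13n$-flat, then $B_{3n}(v)$ contains an $(n,10n)$-cell over $\mathbb R$.*

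*Proof.* If no nonzero polynomial in $P_n$ annihilates $v$, take $w=v$ and $Y=\mathbb R^2$.

Otherwise, consider pairs of nonzero polynomials $(q,f)$ with
$$
\deg q+\deg f\le n,\qquad w:=qv\ne0,\qquad fw=0 .
$$
Choose one that minimizes $e=\deg f$. Then $e\ge1$, and no nonzero polynomial of smaller degree annihilates $w$.

By Lemma 4.1(3), the real and imaginary parts of $f$ annihilate $w$, so we may take $f$ real. It is irreducible over $\mathbb C$. Indeed, a proper factorization $f=f_1f_2$ would make either $(q,f_2)$ or $(qf_2,f_1)$ a better pair.

We claim that $f$ has infinitely many real zeros. If not, it has constant sign, say $f\ge0$. By (T2), $hf=\sum g_j^2$ with $\deg g_j<e$ and some $g_j\ne0$. Lemma 4.1(3) gives $g_jw=0$, contradicting minimality.

*Case 1: every polynomial in $P_n$ that annihilates $w$ is divisible by $f$.* Let $Y$ be the real zero set of $f$. By Bézout's theorem, every polynomial vanishing on $Y$ is divisible by $f$. Hence $w$ is a cell.

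*Case 2: some $g\in P_n$ not divisible by $f$ annihilates $w$.* The projective curves of $f$ and $g$ have finitely many common points. Choose a line $\lambda=0$ that avoids them. On this line, the homogenizations of $f$ and $g$ are coprime binary forms of degree at most $n$. They therefore generate all binary forms of degree $2n+1$.

Dehomogenizing and applying the result to $w$ gives
$$
B_{2n+1}(w)=\lambda(I,X_1,X_2)\,B_{2n}(w).
$$
Comparing dimensions shows that $B_{2n+1}(w)=B_{2n}(w)$. This space is invariant, and $X_1,X_2$ commute on it. It thus contains a joint eigenvector $w'\in B_{3n}(v)$, with eigenvalue $z\in\mathbb R^2$. The vector $w'$ is a cell with $Y=\{z\}$. ∎

**Theorem 5.4 (Two tokens, pure phases).** *Every control with two tokens, width $d$ and $r(U)=r$ satisfies $\mathsf C_{\rm ph}(U)\le1600\sqrt{rd}$.*

*Proof.* Apply Theorem 4.4 with $K=3$, $L(n)=13n$ and $a=20$. Lemma 4.1 gives $\dim D_{26n}\le378rn^2$ and $\dim D_{13}\le\min(d,105r)$. By (2),
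$$
\mathsf C_{\mathbb R}(X)\le\bigl(\sqrt{105}+80\sqrt{378}\bigr)\sqrt{rd}\le1600\sqrt{rd}.
$$
Conclude by Lemma 3.4. ∎

**Theorem 5.5 (The square root is necessary).** *Let $d\ge4$ and $2\le r\le d$. There is a pair $U$ of $d\times d$ signed permutation matrices with $r(U)\le r$ and the following property. If a tuple of any width simulates $U$ and is diagonal up to rank $C$, then $C\ge\sqrt{rd}/16$.*

*Proof.* Let $h$ be even. Define $\varepsilon(x)=1$ for $0\le x<h/2$ and $\varepsilon(x)=-1$ on the rest of $\mathbb Z_h$. On the basis $\{e_{x,y}:x,y\in\mathbb Z_h\}$, put
$$
U_1e_{x,y}=e_{x+1,y},\qquad
U_2e_{x,y}=\begin{cases}e_{x,y+1},&y\ne-1,\\ \varepsilon(x)\,e_{x,0},&y=-1.\end{cases}
$$
The commutator is nonzero only on the two basis vectors with $y=-1$ and $\varepsilon(x)\ne\varepsilon(x+1)$.

On the other hand, $U_2^he_{x,y}=\varepsilon(x)e_{x,y}$ and $\varepsilon(x+h/2)=-\varepsilon(x)$. Hence $U_1^{h/2}$ and $U_2^h$ anticommute, and their commutator has full rank $h^2$.

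Take $s=\min(\lfloor r/2\rfloor,\lfloor d/4\rfloor)\ge r/7$ copies of this pair. Choose the largest even $h$ with $sh^2\le d$, so that $h\ge\frac12\sqrt{d/s}$, and pad with identity blocks. Proposition 3.3 gives $sh^2\le3Ch$. Therefore
$$
C\ge sh/3\ge\sqrt{sd}/6\ge\sqrt{rd}/16 .\qquad∎
$$

### 5.3 Pure phases for larger vocabularies

**Theorem 5.6 (Criterion for a sublinear phase budget).** *Fix $m$. A sequence of controls satisfies $\mathsf C_{\rm ph}(U)/d\to0$ if and only if $r(U)/d\to0$.*

*Proof.* Necessity is Proposition 3.3. For sufficiency, put $R=4n$ and $L(n)=N(m,R)+2R$, with $N$ from (T3). We show that every nonzero $L(n)$-flat vector $v$ is an $(n,R)$-cell over $\mathbb R$.

By Lemma 4.1(3), the space $J=\{f\in P_R:fv=0\}$ has a real basis. Let $Y$ be its real zero set. Condition (b) holds by definition.

Let a real $f\in P_R$ vanish on $Y$. By (T3) and Lemma 4.1(3), $f^ev=0$ for some $e\ge1$ with $2e\deg f\le L(n)$. If $f^jv=0$ with $2\le j\le e$, then $f^{2\lceil j/2\rceil}v=0$, and the same lemma gives $f^{\lceil j/2\rceil}v=0$. Descending, we obtain $fv=0$. Taking real and imaginary parts proves (a), and taking $f=1$ shows that $Y\ne\emptyset$.

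Apply Theorem 4.4 with $K=0$ and divide by $d$. For fixed $j$, the ratio $\dim D_j/d$ is at most $1$ and tends to zero with $r/d$. Dominated convergence and Lemma 3.4 finish the proof. ∎

A polynomial rate in this theorem would have a strong consequence in real algebra.

**Proposition 5.7 (Relation to Hilbert's seventeenth problem).** *Fix $m\ge2$ and $c,\gamma>0$. Suppose that every $m$-token control satisfies $\mathsf C_{\rm ph}(U)\le c\,d\,(r(U)/d)^\gamma$. Then every nonnegative real polynomial of degree $\ell\ge2$ in $m-1$ variables is a quotient of two sums of squares of degree $\ell^{O(1)}$. The implied constant depends only on $m$, $c$ and $\gamma$.*

The proof is in Appendix B. For three or more variables, the best general degree bound we know is the tower of exponentials of Lombardi, Perrucci and Roy (2020).

### 5.4 Summary of the bounds

The table gives worst-case budgets over controls with commutator rank at most $r\ge2$. For $m>2$, the lower bounds follow from Theorem 5.5 by adding identity tokens.

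| Tokens | Gates | Lower bound | Upper bound |
|---|---|---|---|
| $2$ | pure phase or diagonal | $\Omega(\sqrt{rd})$ | $O(\sqrt{rd})$ |
| $m\ge3$ | diagonal | $\Omega(\sqrt{rd})$ | $O_m(r^{1/m}d^{1-1/m})$ |
| $m\ge3$ | pure phase | $\Omega(\sqrt{rd})$ | $o(d)$ when $r=o(d)$ |

By Proposition 3.2, each upper bound, increased by one, bounds the number of primitive steps per token for a delta layer with dense control.

## 6 Related Work

**Structured transitions.** Zhang (2026) proves the chunk-WY recursion and the rank bound for products on which Proposition 3.3 is based. DeltaProduct builds transitions from several Householder factors per token (Siems et al., 2025). Complex KDA characterizes real orthogonal diagonal-plus-rank-one matrices and counts the factors needed for a single orthogonal matrix in fixed coordinates (Siems et al., 2026). Here the coordinates are chosen jointly for all tokens.

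**Stability in the rank metric.** The closest work is Elek and Grabowski (2021). They prove that almost commuting unitary or Hermitian tuples are near commuting tuples in normalized rank, and their construction gives simultaneously diagonalizable approximants. Their proof uses Hermann's effective Nullstellensatz and supplies no polynomial rate.

Three ingredients of Section 4 come from their work: polynomial balls around vectors, packing by orthogonality, and the combination of interpolation with Macaulay's bound. The new ingredients are localization in linear degree, the overlapping multiscale cover, and real cells. Bauer, Blachar and Greenfeld (2024) study rank stability for general algebras.

**Stability of permutations.** Almost commuting permutations are near commuting permutations in Hamming distance (Arzhantseva and Păunescu, 2015). Becker and Mosheiff (2021) prove a polynomial rate by tiling, with degree exponential in the number of generators. The degree in Theorem 5.2 is $m$, for a different metric and for dense matrices.

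**Algebraic and geometric tools.** The degree-lowering property of Frobenius roots comes from the theory of test ideals (Blickle, Mustață and Smith, 2008). The maximal-rank argument in Appendix A goes back to Flanders (1962). Lasserre, Laurent and Rostalski (2008) use kernels of moment matrices to recover real radicals, as we do in Theorem 5.6. The cover adapts the classical Vitali and Whitney constructions. The example in Theorem 5.5 is the familiar torus with two magnetic fluxes.

## 7 Limitations and Open Problems

**The exponent is determined only for two tokens.** For $m\ge3$, the best $\gamma$ in a bound $\mathsf C\le c\,d(r/d)^\gamma$ lies between $1/m$ and $1/2$. We do not know its value.

**Gate moduli are uncontrolled in Theorem 5.2.** The gates are diagonal, which is all that the chunk-WY algebra needs, but their entries may leave the unit disc. Theorems 5.4 and 5.6 use pure phases.

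**The change of basis need not be unitary.** We do not bound its condition number, and the resulting steps need not be tied. In particular, we do not settle the question of Elek and Grabowski whether the approximants can be unitary for the original inner product.

**The bounds are asymptotic.** The constants are too large to improve on the trivial budget $d$ at current head widths. We make no claim about training or kernel speed.

## Appendix A: Full Proof of the Localization Theorem

For fixed $m,n,R$, Theorem 5.1 quantifies over boundedly many scalars: a spanning list for $J$, the coefficients of $q$ and $f$, and the points of $Y$. It is therefore a first-order sentence. By (T4), it suffices to prove it with $\mathbb C$ replaced by $\mathbb F=\overline{\mathbb F}_p$.

Choose a finite subfield $\mathbb F_0$ containing the coefficients of a basis of $J$, and put $S=\mathbb F_0[x_0,\dots,x_m]$. Let $I\subset S$ be generated by the forms $g$ of degree at most $L$ with $g(1,x)\in J$. Since $J$ is a truncated ideal, every form $g$ of degree at most $L$ satisfies
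$$
g\in I\iff g(1,x)\in J. \tag{3}
$$
In particular, $I$ is proper. The same equivalence holds after extending scalars to $\mathbb F$.

### A.1 A finite family of primes

Every proper homogeneous ideal $\mathfrak a\subset S$ has a graded prime filtration
$$
\mathfrak a=\mathfrak a_0\subset\dots\subset\mathfrak a_s=S,\qquad \mathfrak a_j=\mathfrak a_{j-1}+(h_j).
$$
Here each $h_j$ is a form, and $\mathfrak p_j=(\mathfrak a_{j-1}:h_j)$ is a homogeneous prime containing $\mathfrak a$. Fix one such filtration for each $\mathfrak a$. If $\mathfrak b\supseteq\mathfrak a$ is a proper ideal, the least $j$ with $\mathfrak a_j\not\subseteq\mathfrak b$ satisfies
$$
h_j\notin\mathfrak b,\qquad \mathfrak p_jh_j\subseteq\mathfrak b. \tag{4}
$$

Put $\mathcal P_0=\{(0)\}$. Let $\mathcal P_{t+1}$ consist of the primes in the filtrations of the ideals $\mathfrak p+(f)$, where $\mathfrak p\in\mathcal P_t$ and $f\notin\mathfrak p$ is a form with $1\le\deg f\le2n$.

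Each $\mathcal P_t$ is finite because $\mathbb F_0$ is finite. Its members have height at least $t$, so $\mathcal P_{m+2}$ is empty. Let $\Delta$ be the largest degree of a form $h_j$ in these finitely many filtrations. Choose a power $Q$ of $p$ with $Q\ge(m+1)\Delta$.

### A.2 Localizing a Frobenius power

Let $I^{[Q]}$ be the ideal generated by the $Q$th powers of elements of $I$. We maintain a form $g$ and a prime $\mathfrak p\in\mathcal P_t$ such that
$$
g\notin I^{[Q]},\qquad \mathfrak pg\subseteq I^{[Q]}.
$$
Start with $g=1$ and $\mathfrak p=(0)$.

Suppose that some form $f\notin\mathfrak p$ of degree at most $2n$ satisfies $f^Qg\in I^{[Q]}$. This $f$ is nonconstant. Take the largest $j<Q$ with $f^jg\notin I^{[Q]}$. The ideal $\mathfrak b=(I^{[Q]}:f^jg)$ is proper and contains $\mathfrak p+(f)$.

By (4), there are a form $h\notin\mathfrak b$ of degree at most $\Delta$ and a prime $\mathfrak p'\in\mathcal P_{t+1}$ with $\mathfrak p'h\subseteq\mathfrak b$. Replace $(g,\mathfrak p)$ by $(hf^jg,\mathfrak p')$, which preserves the two conditions.

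This can happen at most $m+1$ times. When the process stops,
$$
\deg g\le(m+1)(2nQ+\Delta)\le KnQ,
$$
and every form $f$ of degree at most $2n$ with $f^Qg\in I^{[Q]}$ belongs to $\mathfrak p$.

### A.3 Taking the Frobenius root

Since $\mathbb F_0$ is perfect, every element of $S$ has a unique expansion
$$
g=\sum_{\alpha\in\{0,\dots,Q-1\}^{m+1}}x^\alpha g_\alpha^Q .
$$
It belongs to $I^{[Q]}$ exactly when all $g_\alpha$ belong to $I$. For the nontrivial direction, write $g=\sum u_jf_j^Q$ with $f_j\in I$ and expand each $u_j$, obtaining $g_\alpha=\sum(u_j)_\alpha f_j$. Also, $(f^Qg)_\alpha=fg_\alpha$.

For the form $g$ constructed in A.2, the nonzero $g_\alpha$ are forms of degree at most $Kn$, and they do not all lie in $I$. Moreover:

- $\mathfrak pg_\alpha\subseteq I$ for every $\alpha$;
- a form $f$ of degree at most $2n$ with $fg_\alpha\in I$ for every $\alpha$ lies in $\mathfrak p$.

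These statements are linear algebra in each degree, so they persist over $\mathbb F$. We also have $x_0\notin\mathfrak p$. Otherwise every $x_0g_\alpha$ would lie in $I$, and (3) would put every $g_\alpha$ in $I$.

The extension $\mathfrak p_{\mathbb F}$ is radical because $\mathbb F_0$ is perfect, and $x_0$ remains a non-zero-divisor modulo it. Put
$$
Y_0=\{z\in\mathbb F^m:\mathfrak p\text{ vanishes at }(1,z)\}.
$$
If a form $f$ vanishes on $\{1\}\times Y_0$, then $x_0f$ vanishes on the whole zero set of $\mathfrak p$. The Nullstellensatz then gives $f\in\mathfrak p_{\mathbb F}$. Taking $f=1$ shows that $Y_0$ is nonempty.

Let $W\subseteq P_{Kn}$ be the $\mathbb F$-span of the polynomials $g_\alpha(1,x)$. By (3), the two statements above become
$$
f\in P_R,\ f|_{Y_0}=0\ \Longrightarrow\ fW\subseteq J, \tag{5}
$$
$$
f\in P_{2n},\ fW\subseteq J\ \Longrightarrow\ f|_{Y_0}=0. \tag{6}
$$

### A.4 Choosing one multiplier

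For $q\in W$, let $\mu_q:P_n\to P_L/J$ be multiplication by $q$. Choose $q$ for which $\mu_q$ has maximal rank. Then, for every $q'\in W$,
$$
\mu_{q'}(\ker\mu_q)\subseteq\operatorname{im}\mu_q .
$$
Indeed, suppose that $f\in\ker\mu_q$ and $\mu_{q'}f\notin\operatorname{im}\mu_q$. Choose $f_j$ whose images form a basis of $\operatorname{im}\mu_q$. The vectors $\mu_{q+tq'}f_j$ and $\mu_{q'}f$ are independent at $t=0$, hence for all but finitely many $t$. Since $\mu_{q+tq'}f=t\mu_{q'}f$, some $\mu_{q+tq'}$ would have larger rank.

Now let $f\in P_n$ satisfy $fq\in J$. For each $q'\in W$, there is $f'\in P_n$ with $fq'-f'q\in J$. Since $Kn+2n\le L$,
$$
f^2q'=f\,(fq'-f'q)+f'\,(fq)\in J .
$$
By (6), $f^2$ vanishes on $Y_0$, and hence so does $f$. Taking $f=1$ shows that $q\notin J$.

Finally, choose $Y\subseteq Y_0$ with at most $\dim P_R$ points whose evaluation functionals on $P_R$ span those of all points of $Y_0$. Property (a) follows from (5), and property (b) was just proved. ∎

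## Appendix B: Proof of Proposition 5.7

Let $g\ge0$ have degree $\ell$ in $x'=(x_1,\dots,x_{m-1})$. Put $f=1+x_m^2g$ and $e=\ell+2$. Let $\mathcal A=\mathbb R[x]/(f)$, and let $\mathcal A_j$ be the image of the real polynomials of degree at most $j$.

Fix $L\ge2e$, and suppose that no nonempty sum of squares of nonzero elements of $\mathcal A_L$ vanishes. The squares of the points of a unit sphere in $\mathcal A_L$ then have a compact convex hull that avoids $0$. Hence some linear functional $\lambda$ on $\mathcal A_{2L}$ satisfies $\lambda(a^2)>0$ for all nonzero $a\in\mathcal A_L$.

Give $\mathcal A_L\otimes\mathbb C$ the inner product $\lambda(\bar ab)$. Let $X_\sigma$ be the compression of multiplication by $x_\sigma$ to $\mathcal A_{L-1}\otimes\mathbb C$, and let $d$ be the dimension of this space. These matrices are Hermitian.

Their commutators vanish on $\mathcal A_{L-2}$. For any ordering of the variables in each monomial, $f(X)$ vanishes on $\mathcal A_{L-1-e}$. By (T1),
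$$
r(X)\le2md/L,\qquad \operatorname{rank}f(X)\le2med/L .
$$
By the hypothesis and Lemma 3.4, in some basis each $X_\sigma$ is within rank $C\le2cd(2m/L)^\gamma$ of a real diagonal matrix $Z_\sigma$. The matrix $f(Z)$ is invertible because $f\ge1$ on $\mathbb R^m$. Telescoping each monomial gives $\operatorname{rank}(f(X)-f(Z))\le Ce(e+1)^m$. Consequently,
$$
1\le\frac{2me}{L}+2c\Big(\frac{2m}{L}\Big)^{\gamma}e(e+1)^m .
$$
This fails for some $L=\ell^{O(1)}$. For that $L$, there is a relation $\sum a_j^2=0$ with nonzero $a_j\in\mathcal A_L$.

In $\mathcal A$ we have $x_m^2=-1/g$, and $\mathcal A$ is free over $\mathbb R[x',1/g]$ with basis $1,x_m$. Write $g^La_j=b_j+c_jx_m$, where $b_j,c_j\in\mathbb R[x']$ have degree at most $L(\ell+1)$. The coefficient of $1$ in the relation gives
$$
g\sum b_j^2=\sum c_j^2 .
$$
The sum $\sum b_j^2$ is nonzero, since otherwise all $b_j$ and $c_j$, and hence all $a_j$, would vanish. This is the required representation of $g$. ∎
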